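# Interpolating Part of a Series and the Measurement of Output Volatility and Shock Persistence: Reversals and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

Linear interpolation of a whole series has been reported to lower its volatility and raise its shock persistence. Historical output, however, was usually interpolated only in part. We ask what interpolation does in that case. We assume equally spaced benchmarks, components with jointly stationary growth rates, and a variance ratio whose horizon is a multiple of the benchmark spacing. If the components are uncorrelated, volatility falls, but the variance ratio is pushed away from a threshold set by the interpolated component and can move either way. If the components are correlated random walks, volatility rises and persistence falls exactly when the uninterpolated part is more volatile than true output. We also find the full range of distortions under any bound on the coherence between the components. More than one-third of the long variance survives when they are uncorrelated, and more than one-sixth survives in every case. Both constants are sharp as the spacing grows. Finally, interpolating the whole of a random walk with ARMA(1,1) errors raises its variance ratio at the benchmark horizon, for all parameter values, if and only if the benchmarks are at least four periods apart.

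> "The construction of most comprehensive economic time series involves the estimation of some components for some dates by interpolation between values ('benchmarks') for earlier and later dates."
>
> **Milton Friedman (1962, abstract)**

> "The source of the exaggeration is that the original Kuznets estimates are based on the assumption that GNP moves one-for-one with commodity output valued at producer prices."
>
> **Christina Romer (1986b, abstract)**

## 1. Introduction

Measured U.S. output was more volatile and less shock persistent before World War I than after World War II (DeLong and Summers 1986, Campbell and Mankiw 1987). Romer (1986b, 1989) attributes much of the first difference to the construction of the data, a view that Balke and Gordon (1989) dispute. Stock and Watson (1986) raise the possibility that interpolation explains the second.

Dezhbakhsh and Levy (2026), henceforth DL, study five low-order models and report that linear interpolation lowers volatility and raises persistence. They infer that the true prewar-postwar differences probably exceed the measured ones. In their calculations the entire series is replaced by straight lines. Yet, as their survey of the sources shows, interpolation was often applied to a component or a deflator, which was then combined with annual data.

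What does linear interpolation do to the two statistics when it is applied to only part of a series, and how large can the distortion be? We have not found this question treated. We answer it for components with jointly stationary growth rates, benchmarks $s$ periods apart, and horizons $k$ that are multiples of $s$.

There are four findings. First, when the components are uncorrelated, interpolation magnifies the distance between the variance ratio and a number that we call the *pivot*. Series above the pivot look more persistent than they are, and series below it look less persistent.

Second, when the components are correlated, volatility can rise. For two random walks we obtain both effects in closed form. If the annual part has twice the growth variance of true output, decennial interpolation raises measured volatility by 90 percent and lowers the ten-year variance ratio from 1 to 0.70. This is the direction of the prewar-postwar difference.

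Third, we determine the range of possible distortions. Whatever the dynamics and the correlation, the measured variance of $k$-period growth is at least $(s^2+11)/(6s^2+6)$ times the true one, and this bound is sharp.

Fourth, for a wholly interpolated series and $k=s$, we find all possible pairs of true and measured variance ratios. We prove that the increase in persistence that DL find numerically for a random walk with ARMA(1,1) errors holds for all parameters when $s\ge4$. It can fail when $s=2$ or $3$.

Section 2 reviews earlier work, and section 3 sets out the framework. Sections 4 and 5 treat uncorrelated and correlated components. Section 6 gives the sharp bounds, section 7 returns to the historical debate, and section 8 concludes. The longer proofs are in the appendices.

## 2. Partial Interpolation and Economic Time Series

Partial interpolation takes several forms. Log real output may be annual log nominal output less an interpolated log deflator. Unemployment may be an interpolated labor force less annual employment. In interpolation by a related series, an indicator's deviations from its own straight-line trend are added to the line that joins the benchmarks. We show below that these are the same operation.

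The idea that it can exaggerate fluctuations is old. Friedman (1962) studies the error at an interpolated date and shows that transferring the full amplitude of a related series can be worse than drawing a straight line. Romer (1986a, 1989) argues that such procedures inflated the cycles in prewar unemployment and GNP. The first part of our Proposition 4 is an elementary formal version of her mechanism.

On persistence, the closest results are those of Jaeger (1990) and Dezhbakhsh and Levy (2022). They find a reduction when a padding term is added to the interpolated line. DL (footnote 5) set this aside because the padding presumes knowledge of the true process. The reversals below require no such knowledge. Dezhbakhsh and Levy (1994) show that interpolation makes moments periodic.

Our tools are standard in signal processing. Schafer and Rabiner (1973) give the transfer function of linear interpolation, and Blu and Unser (1999) average interpolation errors over the sampling phase. The constant one-third in section 6 is the familiar lower Riesz bound for linear splines. We do not know of an earlier appearance of the one-sixth bound.

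## 3. Framework for Analyzing Partial Interpolation

Benchmarks fall at the multiples of an integer $s\ge2$. The linear interpolant of a series $z$ is

$$(Lz)_{ns+i}=\Big(1-\frac is\Big)z_{ns}+\frac is\,z_{(n+1)s},\qquad 0\le i\le s .$$

True output is $y=a+b$. The component $a$ is observed in every period and $b$ only at the benchmarks. The published series is

$$x=a+Lb=Ly+(a-La).\tag{1}$$

The second expression is interpolation of $y$ by the related series $a$. DL study the case $a=0$.

We assume that $(\Delta a_t,\Delta b_t)$ is covariance stationary. This covers stationary and difference-stationary components. Because $L$ preserves linear trends, we take mean growth to be zero.

Following DL, we average variances over the position within a segment and use Cochrane's (1988) variance ratio:

$$\sigma^2_{k,z}=\frac1s\sum_{t=0}^{s-1}\operatorname{var}(z_{t+k}-z_t),\qquad V_z=\frac{\sigma^2_{k,z}}{k\,\sigma^2_{1,z}} .$$

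Volatility is the short variance $\sigma^2_{1,z}$, and $\sigma^2_{k,z}$ is the long variance. Unless stated otherwise, $k$ is a positive multiple of $s$ and $\sigma^2_{k,y}>0$. We measure the distortions by

$$R_1=\frac{\sigma^2_{1,x}}{\sigma^2_{1,y}},\qquad R_k=\frac{\sigma^2_{k,x}}{\sigma^2_{k,y}},\qquad\text{so that}\qquad \frac{V_x}{V_y}=\frac{R_k}{R_1}.$$

For $z=a,b,y$, let $J(z)=\sigma^2_{1,z}-\sigma^2_{s,z}/s^2$. This is the variance of growth around its segment average. By (1), within a segment $\Delta x$ equals the segment average of $\Delta y$ plus the deviation of $\Delta a$ from its own segment average. The deviations sum to zero, so

$$\sigma^2_{1,x}=\frac{\sigma^2_{s,y}}{s^2}+J(a),\qquad \sigma^2_{1,y}=\frac{\sigma^2_{s,y}}{s^2}+J(y).\tag{2}$$

Both are positive, because $\sigma^2_{k,y}>0$ implies $\sigma^2_{s,y}>0$.

Let $\nu$ be the trace of the spectral measure of $(\Delta a,\Delta b)$. Write $A(\omega)$ and $B(\omega)$ for the two spectral densities with respect to $\nu$, and $C(\omega)$ for the real part of the cross density. Define, by continuity at $\omega=0$,

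$$D_k=\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)},\qquad w=\frac{D_s}{s^2},\qquad g=1-\frac{2(s^2-1)}{3s^2}\sin^2\frac{s\omega}2 .$$

Appendix A-I shows that

$$\sigma^2_{1,y}=\int(A+2C+B)\,d\nu,\qquad \sigma^2_{1,x}=\int(A+2wC+wB)\,d\nu,\tag{3}$$

$$\sigma^2_{k,y}=\int D_k(A+2C+B)\,d\nu,\qquad \sigma^2_{k,x}=\int D_k(A+2wC+gB)\,d\nu.\tag{4}$$

A *sinusoid* of frequency $\omega$ will mean a series whose growth has all its spectral mass at $\pm\omega$.

## 4. Effect of Interpolating an Uncorrelated Component

### 4.1. The Pivot

Suppose $J(b)>0$, since otherwise interpolation changes nothing. Define

$$H=\frac{s^2-1}{6s^2}\operatorname{var}\big[(b_{k+s}-b_k)-(b_s-b_0)\big],\qquad W=\frac{H}{kJ(b)} .$$

For given $s$ and $k$, the pivot $W$ depends only on the autocorrelations of $\Delta b$.

**Proposition 1.** *If $\Delta a$ and $\Delta b$ are uncorrelated at all leads and lags and $J(b)>0$, then $R_1<1$ and*

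$$V_x-W=\frac{V_y-W}{R_1}.\tag{5}$$

*Interpolation therefore raises the variance ratio if $V_y>W$ and lowers it if $V_y<W$.*

**Proof.** Here $C=0$. By (3), $\sigma^2_{1,y}-\sigma^2_{1,x}=\int(1-w)B\,d\nu=J(b)$. The variance in the definition of $H$ equals $\int4\sin^2(s\omega/2)D_kB\,d\nu$. Hence, by (4),

$$\sigma^2_{k,y}-\sigma^2_{k,x}=\int D_k(1-g)B\,d\nu=H=kWJ(b).$$

It follows that $\sigma^2_{k,x}-kW\sigma^2_{1,x}=\sigma^2_{k,y}-kW\sigma^2_{1,y}$. Divide by $k\sigma^2_{1,x}$. **QED**

Interpolation removes some of the short variance and some of the long variance, and $W$ is the variance ratio of what is removed.

The pivot is positive unless the spectrum of $\Delta b$ is concentrated on multiples of $2\pi/k$. Whenever it is positive, some uncorrelated $a$ produces a fall in persistence, because a large sinusoid of frequency $2\pi/k$ drives $V_y$ toward zero.

For $k=s$, normalize $\operatorname{var}(\Delta b)=1$. Let $N$ be the variance of $b_s-b_0$ and $c$ its covariance with $b_{2s}-b_s$. Then

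$$W=\frac{(s^2-1)(N-c)}{3s(s^2-N)}.\tag{6}$$

A random walk has $W=(s+1)/(3s)$. Table 1 gives values for a component with AR(1) growth.

For example, let $k=s=10$ and let the autoregressive coefficient be $0.75$, so that $W=2.30$. If this component is the whole series, interpolation raises the variance ratio from 4.7 to 7.4. Now add a component $a$ that is white noise in levels and accounts for nine-tenths of true volatility. The same interpolation *lowers* the ratio from 0.56 to 0.47.

### 4.2. The Whole Series: An Arbitrary Process

**Proposition 2.** *Let $a=0$ and $k=s$. The attainable pairs $(V_y,V_x)$ are exactly those for which, for some $u\in[0,\pi/2]$,*

$$V_x=s-\frac{2(s^2-1)}{3s}\sin^2u,\qquad 0<V_y\le\frac{\sin^2u}{s\sin^2(u/s)}.\tag{7}$$

*At $u=0$ the upper bound is read as $s$.*

The proof is in Appendix A-II. Two consequences follow.

First, a wholly interpolated series always has $V_x\ge(s^2+2)/(3s)$. This floor is 1 for $s=2$ and 3.4 for $s=10$. DL's sign therefore holds for every process whose true ratio is below the floor. On the other hand, a published series whose ratio at $k=s$ is below one cannot have been wholly interpolated.

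Second, the sign can fail for every $s$. For small $u$, the upper bound in (7) exceeds $V_x$ by $(s^2-1)u^2/(3s)+O(u^4)$. For $s=10$, numerical minimization over $u$ gives a smallest $V_x/V_y$ of about 0.70, attained by a cycle of about 25 periods.

### 4.3. The Whole Series: A Random Walk with ARMA(1,1) Errors

**Proposition 3.** *Let $a=0$, $k=s$, and $\Delta y_t=\alpha\Delta y_{t-1}+\varepsilon_t+\theta\varepsilon_{t-1}$, where $\varepsilon$ is white noise. The inequality $V_x>V_y$ holds for all $|\alpha|<1$ and $|\theta|<1$ if and only if $s\ge4$.*

The proof is in Appendix A-III. DL tabulate this model for $s=4$ and $s=10$ and state the inequality without restricting $s$. The proposition proves it for all $s\ge4$ and corrects it for shorter gaps. For instance, at $s=2$ and $\alpha=\theta=0.75$, their equations (21) and (22) give $V_y=1.872$ and $V_x=1.857$.

## 5. Effect of Interpolating a Correlated Component

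### 5.1. Arbitrary Dependence

**Proposition 4.** *(i) Interpolation raises volatility if and only if $J(a)>J(y)$.*

*(ii) If $\sigma^2_{k,y}\to\infty$ as $k\to\infty$ through the integers, then $V_x/V_y\to1/R_1$.*

**Proof.** Part (i) follows from (2). For (ii), write $x=y-e$ with $e=b-Lb$. The variance of $e_t$ is periodic in $t$; call its average $\eta^2$. The triangle inequality gives $|\sigma_{k,x}-\sigma_{k,y}|\le2\eta$ for every $k$. Hence $R_k\to1$. **QED**

Under the condition in (ii), any procedure of the form (1) that inflates volatility also lowers persistence at all sufficiently long horizons.

### 5.2. Two Correlated Random Walks

**Proposition 5.** *Let $(\Delta a,\Delta b)$ be bivariate white noise with any contemporaneous correlation. Put $\lambda=\operatorname{var}(\Delta a)/\operatorname{var}(\Delta y)$. For every integer $k\ge s$ we have $V_y=1$ and*

$$R_1=1+(\lambda-1)\frac{s-1}{s},\qquad V_x=W_0+\frac{1-W_0}{R_1},\qquad W_0=\frac{s+1}{3k}.\tag{8}$$

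*Thus volatility rises and persistence falls if $\lambda>1$, and the opposite occurs if $\lambda<1$. If $k$ is a multiple of $s$ and $t$ lies $i$ periods after the latest benchmark, then*

$$\operatorname{var}(x_{t+k}-x_t)=\Big[k+2(\lambda-1)\frac{i(s-i)}{s}\Big]\operatorname{var}(\Delta y).\tag{9}$$

**Proof.** Normalize $\operatorname{var}(\Delta y)=1$. The expression for $R_1$ follows from (2).

For $z=a$ or $z=y$, the deviation $(z-Lz)_t$ is a linear combination of the increments of $z$ in one segment, with coefficients that sum to zero. It is therefore uncorrelated with every increment of $Ly$. It is also uncorrelated with the deviations in other segments. Its variance is $p_t\operatorname{var}(\Delta z)$, where $p_t=i(s-i)/s$.

When $k\ge s$, the dates $t$ and $t+k$ are never interior to the same segment. Comparing $x=Ly+(a-La)$ with $y=Ly+(y-Ly)$ gives

$$\operatorname{var}(x_{t+k}-x_t)=k+(\lambda-1)(p_t+p_{t+k}).$$

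This proves (9). The average of $p_t$ is $(s^2-1)/(6s)$, so $\sigma^2_{k,x}=k+kW_0(R_1-1)$. Dividing by $kR_1$ gives (8). The signs follow because $W_0<1$. **QED**

At $\lambda=0$ and $k=s$ we recover DL's value $V_x=(2s^2+1)/(3s)$. Their random walk is thus one end of a family in which both effects change sign at $\lambda=1$ (Table 2).

Equal spacing is not essential here. Suppose gaps $s_1,\dots,s_n\ge2$ repeat cyclically, variances are averaged over the cycle, and $k\ge\max_j s_j$. Summing the same expressions over segments gives (8) with

$$R_1=1+(\lambda-1)\frac{\sum(s_j-1)}{\sum s_j},\qquad W_0=\frac{\sum(s_j^2-1)}{3k\sum(s_j-1)} .$$

## 6. Sharp Bounds on the Short and Long Variances

We now drop all parametric assumptions. Say that the components have *coherence at most $r$*, where $0\le r\le1$, if the modulus of their cross density is at most $r\sqrt{AB}$. The case $r=0$ is that of section 4, and $r=1$ imposes no restriction.

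Let $\kappa(r)$ be the largest $\kappa<1$ such that

$$(1-\kappa)(g-\kappa)\ge r^2(w-\kappa)^2\quad\text{for all }\omega.\tag{10}$$

**Proposition 6.** *Fix $s\ge2$ and a positive multiple $k$ of $s$. Over all pairs of components with coherence at most $r$, the closure of the set of attainable $(R_1,R_k)$ is*

$$\Big[0,\ \frac1{1-r^2}\Big]\times\Big[\kappa(r),\ \frac1{1-r}\Big],$$

*where both intervals are unbounded above if $r=1$. In particular, the infimum of $V_x/V_y$ is $(1-r^2)\kappa(r)$. The function $\kappa$ is nonincreasing, and*

$$\kappa(0)=\frac{s^2+2}{3s^2}>\frac13,\qquad \kappa(1)=\frac{s^2+11}{6(s^2+1)}>\frac16.\tag{11}$$

The proof is in Appendix B.

With decennial benchmarks and uncorrelated components, the measured variance ratio can be arbitrarily close to 34 percent of the true one, but no lower. With unrestricted correlation it has no positive floor, because volatility can be inflated without limit.

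The long variance does have a floor. Since $x=y$ at the benchmarks, the bound $R_k\ge1/s$ is immediate. One might expect a suitably correlated indicator to cancel nearly all the movement at the other dates, making that bound sharp. Equation (11) shows that it is sharp only for $s=2$ and $s=3$. However sparse the benchmarks, more than one-sixth of the long variance survives.

The restriction on $k$ matters. If $k$ is not a multiple of $s$, take $a=0$ and let $b$ be a sinusoid of frequency $2\pi/s$. Then $x$ is constant over time and $R_k=0$.

## 7. Implications for the Prewar vs. Postwar Debate

DL's inference that interpolation concealed part of prewar volatility is valid in our framework exactly when $J(a)<J(y)$. This holds if the interpolated component is uncorrelated with the rest of output. It fails if the annual indicator fluctuates more within segments than true output did, which is the substance of Romer's objection. The two positions therefore correspond to different parameter values in one model.

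DL also observe that interpolated European series show high persistence, and they read this as indirect evidence that interpolation does not lower it. By Proposition 1, interpolating the same component raises a ratio above the pivot and lowers one below it. High ratios in one country do not determine the sign of the bias in another.

Our results also limit what interpolation can explain. With uncorrelated components, $V_y<3V_x$. If the interpolated component is in addition a random walk and $k=s=10$, persistence is understated only when the true ratio is already below 0.37. To produce both higher volatility and lower persistence, the components must be correlated.

Finally, the periodic variation that DL average out is informative. In (9), the long variance dips in mid-segment when interpolation has dampened volatility and peaks there when it has inflated it. More generally, $R_k$ is a population moment of the published series, because $\sigma^2_{k,y}$ can be computed from benchmark dates alone. By Proposition 6, a value $R_k>1$ requires $r\ge1-1/R_k$.

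## 8. Concluding Remarks

When only part of a series is interpolated, neither volatility nor shock persistence is biased in a fixed direction. Volatility rises when the annual part varies more within segments than the true total. For uncorrelated components, and for correlated random walks, the distance of the variance ratio from a pivot is divided by the factor that multiplies volatility. Proposition 6 gives the limits of the distortion in general.

These are results about population moments with exact, point-in-time benchmarks and additive components. Historical benchmarks are few and contain errors, and some are averages over several years. We do not claim that interpolation caused the prewar-postwar difference. Deciding that requires evidence on how the interpolated and annual parts of output moved together.

## References

Abramowitz, M., and Stegun, I. (1964), *Handbook of Mathematical Functions* (Washington, DC: National Bureau of Standards).

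Balke, N., and Gordon, R. (1989), "The Estimation of Prewar Gross National Product: Methodology and New Evidence," *Journal of Political Economy* 97(1), 38–92.

Blu, T., and Unser, M. (1999), "Quantitative Fourier Analysis of Approximation Techniques: Part I, Interpolators and Projectors," *IEEE Transactions on Signal Processing* 47(10), 2783–2795.

Campbell, J., and Mankiw, N. (1987), "Are Output Fluctuations Transitory?" *Quarterly Journal of Economics* 102, 857–880.

Cochrane, J. (1988), "How Big Is the Random Walk in GNP?" *Journal of Political Economy* 96, 893–920.

DeLong, B., and Summers, L. (1986), "The Changing Cyclical Variability of Economic Activity in the United States," in R. Gordon, ed., *The American Business Cycle: Continuity and Change* (Chicago, IL: University of Chicago Press), 679–734.

Dezhbakhsh, H., and Levy, D. (1994), "Periodic Properties of Interpolated Time Series," *Economics Letters* 44, 221–228.

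Dezhbakhsh, H., and Levy, D. (2022), "Interpolation and Shock Persistence of Prewar U.S. Macroeconomic Time Series: A Reconsideration," *Economics Letters* 213, 110386.

Dezhbakhsh, H., and Levy, D. (2026), "Interpolation and Prewar-Postwar Output Volatility and Shock-Persistence Debate: A Closer Look and New Results," arXiv preprint, February; also MPRA Paper No. 128031.

Friedman, M. (1962), "The Interpolation of Time Series by Related Series," *Journal of the American Statistical Association* 57, 729–757.

Jaeger, A. (1990), "Shock Persistence and the Measurement of Prewar Output Series," *Economics Letters* 34, 333–337.

Romer, C. (1986a), "Spurious Volatility in Historical Unemployment Data," *Journal of Political Economy* 94(1), 1–37.

Romer, C. (1986b), "The Prewar Business Cycle Reconsidered: New Estimates of Gross National Product, 1869–1918," NBER Working Paper No. 1969.

Romer, C. (1989), "The Prewar Business Cycle Reconsidered: New Estimates of Gross National Product, 1869–1908," *Journal of Political Economy* 97(1), 1–37.

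Schafer, R., and Rabiner, L. (1973), "A Digital Signal Processing Approach to Interpolation," *Proceedings of the IEEE* 61(6), 692–702.

Stock, J., and Watson, M. (1986), "Does GNP Have a Unit Root?" *Economics Letters* 22, 147–151.

**Table 1. Pivot of a Component with AR(1) Growth, for $k=s=10$**

| AR coefficient | 0 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $W$ | 0.37 | 0.60 | 1.07 | 2.30 | 4.19 |

**Table 2. Two Correlated Random Walks ($V_y=1$), for $k=s=10$**

| $\lambda$ | 0 | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| $R_1$ | 0.10 | 0.55 | 1.00 | 1.45 | 1.90 | 2.80 |
| $V_x$ | 6.70 | 1.52 | 1.00 | 0.80 | 0.70 | 0.59 |

## Appendix A. Variance Formulas and the Wholly Interpolated Series

### A-I. Derivation of (3) and (4)

The formulas for $y$ are standard. The formula for $\sigma^2_{1,x}$ follows from (2), since $\sigma^2_{s,y}/s^2=\int w(A+2C+B)\,d\nu$ and $J(a)=\int(1-w)A\,d\nu$.

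Put $a^*_t=a_{t+k}-a_t$ and $b^*_t=b_{t+k}-b_t$. This pair is stationary, and its spectral measure is $D_k$ times that of $(\Delta a,\Delta b)$. Because $s$ divides $k$,

$$x_{t+k}-x_t=a^*_t+(Lb^*)_t .$$

For $0\le t<s$, the operator $L$ sends $e^{\mathrm i\omega t}$ to $\ell_t(\omega)e^{\mathrm i\omega t}$, where

$$\ell_t(\omega)=\Big(1-\frac ts\Big)e^{-\mathrm i\omega t}+\frac ts\,e^{\mathrm i\omega(s-t)} .$$

Averaging over $t=0,\dots,s-1$ gives

$$\frac1s\sum_t\ell_t=\frac1s\sum_{|j|<s}\Big(1-\frac{|j|}s\Big)e^{\mathrm i\omega j}=w,$$

$$\frac1s\sum_t|\ell_t|^2=1-2(1-\cos s\omega)\,\frac1s\sum_t\frac ts\Big(1-\frac ts\Big)=g .$$

In the variance of $a^*_t+(Lb^*)_t$, the cross density is multiplied by $\ell_t$ or its conjugate, and $B$ is multiplied by $|\ell_t|^2$. Since $w$ is real, averaging yields (4).

We record one further consequence. Put $w_j=w(\omega+2\pi j/s)$. Since $\ell_t(\omega+2\pi j/s)=\ell_t(\omega)e^{-2\pi\mathrm ijt/s}$, the $w_j$ are the discrete Fourier coefficients of $t\mapsto\ell_t(\omega)$. From $\ell_0=1$ and Parseval's identity,

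$$\sum_{j=1}^{s-1}w_j=1-w,\qquad \sum_{j=1}^{s-1}w_j^2=g-w^2.\tag{A1}$$

### A-II. Proof of Proposition 2

**Lemma A.** *The function $h(q)=q^{-1}\sin^2\big(s^{-1}\arcsin\sqrt q\big)$, with $h(0)=s^{-2}$, is convex on $[0,1]$.*

**Proof.** For $0\le z<\pi/2$ we have $\cos2\mu z={}_2F_1(-\mu,\mu;\tfrac12;\sin^2z)$ (Abramowitz and Stegun 1964, formula 15.1.17). Taking $\mu=1/s$ gives

$$h(q)=-\frac12\sum_{n\ge1}\frac{(-\mu)_n(\mu)_n}{(1/2)_n\,n!}\,q^{n-1},\qquad 0\le q<1,$$

where $(\cdot)_n$ is the rising factorial. Since $0<\mu<1$, we have $(-\mu)_n<0$, so all coefficients of $h$ are positive. Continuity covers $q=1$. **QED**

Let $a=0$ and $q(\omega)=\sin^2(s\omega/2)$. Let $\bar q$ be the mean of $q$ under the probability measure $D_sB\,d\nu/\sigma^2_{s,y}$. Write $\bar q=\sin^2u$ with $u\in[0,\pi/2]$. Equations (2) and (4) give the formula for $V_x$ in (7).

For $|\omega|\le\pi$ we have $s^{-1}\arcsin\sqrt{q(\omega)}\le|\omega|/2$, and hence $h(q(\omega))D_s(\omega)\le1$. By Jensen's inequality,

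$$\sigma^2_{1,y}\ge\int h(q)D_sB\,d\nu\ge h(\bar q)\,\sigma^2_{s,y}.$$

This is the bound on $V_y$ in (7).

A sinusoid of frequency $2u/s$ attains the bound. Adding an uncorrelated sinusoid of frequency $2\pi/s$ leaves $\sigma^2_{s,y}$ and $\bar q$ unchanged and raises $\sigma^2_{1,y}$ by any desired amount. This produces every smaller positive $V_y$. **QED**

### A-III. Proof of Proposition 3

Normalize $\operatorname{var}(\Delta y)=1$. The autocorrelation at lag $j\ge1$ is $\rho\alpha^{j-1}$, where $\rho=(1+\alpha\theta)(\alpha+\theta)/d$ and $d=1+\theta^2+2\alpha\theta>0$. Direct calculation gives

$$\rho-\frac{\alpha-1}2=\frac{(1+\alpha)(1+\theta)^2}{2d},\qquad \frac{\alpha+1}2-\rho=\frac{(1-\alpha)(1-\theta)^2}{2d}.$$

Thus $\rho$ lies between $(\alpha-1)/2$ and $(\alpha+1)/2$, and it tends to the upper endpoint as $\theta\to1$.

Put $S_j=1+\alpha+\dots+\alpha^{j-1}$ and $S=S_s$, so that $0<S<s$. In the notation of (6),

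$$N=s+2\rho\,\frac{s-S}{1-\alpha},\qquad c=\rho S^2,\qquad V_y=\frac Ns .$$

By Proposition 1 and (6), $V_x-V_y$ has the sign of

$$f=3N(s^2-N)-(s^2-1)(N-c)=(2s^2+1-3N)N+(s^2-1)c .$$

For fixed $\alpha$, $f$ is concave in $\rho$. To prove $f>0$ for $s\ge4$, it suffices to check the two endpoints.

*Lower endpoint.* Here $N=S$ and $c=-(1-\alpha^s)S/2>-S$. Therefore

$$f>S(s^2+2-3S)>S(s-1)(s-2)\ge0 .$$

*Upper endpoint.* Unmarked sums below run over $1\le j\le s-1$. Using $(1-\alpha)\sum S_j=s-S$, we obtain

$$N=S+2\sum S_j=\sum_{j=0}^{s-1}(2s-2j-1)\alpha^j .$$

If $\alpha\le0$, the last sum alternates with decreasing terms, so $0<N\le2s-1\le(2s^2+1)/3$. Since $c>0$, it follows that $f>0$.

Now let $0<\alpha<1$. We use three identities:

$$s^2-N=(1-\alpha)\sum(2s-2j-1)S_j,$$

$$N-sS=(1-\alpha)\sum S_jS_{s-j},\qquad sS-c=\frac{(1-\alpha)SN}2 .$$

The first uses $1-\alpha^j=(1-\alpha)S_j$. The second comes from summing $S_j+S_{s-j}-S=(1-\alpha)S_jS_{s-j}$. The third follows from $(1-\alpha)N=2s-(1+\alpha)S$. Together they give $f=(1-\alpha)(s^2-1)NS\,\Phi$, where

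$$\Phi=\frac3{s^2-1}\sum(2s-2j-1)\frac{S_j}S-\frac12-\frac{\sum S_jS_{s-j}}{NS}.$$

Since $S_j$ is increasing and concave in $j$, we may write $S_j/S=j/s+\delta_j$ with $0\le\delta_j\le1-j/s$. The first term of $\Phi$ then equals

$$\frac{2s-1}{2(s+1)}+\sum\frac{3(2s-2j-1)}{s^2-1}\,\delta_j.\tag{A2}$$

The second identity gives $N\ge sS$. Also, $\delta_{s-j}\le j/s$ gives $\sum\delta_j\delta_{s-j}\le\frac2s\sum_{j\le s/2}j\delta_j$. Hence

$$\frac{\sum S_jS_{s-j}}{NS}\le\frac{s^2-1}{6s^2}+\frac2{s^2}\sum(s-j)\delta_j+\frac2{s^2}\sum_{j\le s/2}j\delta_j.\tag{A3}$$

For $j\le s/2$, the coefficient of $\delta_j$ is $2/s$ in (A3) and at least $3/(s+1)\ge2/s$ in (A2). For $j>s/2$, it is $2(s-j)/s^2$ in (A3) and at least $3(s-j)/(s^2-1)$ in (A2). Consequently

$$\Phi\ge\frac{2s-1}{2(s+1)}-\frac12-\frac{s^2-1}{6s^2}=\frac{(2s-1)(s^2-3s-1)}{6s^2(s+1)}.\tag{A4}$$

This is positive for $s\ge4$, which proves sufficiency.

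As $\alpha\to1$, we have $\delta_j\to0$ and $N/S\to s$, so $\Phi$ tends to the right side of (A4). That limit is negative for $s=2$ and $s=3$. In these cases, choosing $\alpha$ near 1 and then $\theta$ near 1 gives $f<0$. **QED**

## Appendix B. Derivation of the Sharp Bounds

### B-I. A Trigonometric Inequality

**Lemma B.** *Let $K=5(s^2-1)/(s^2+11)$. Then $(1-w)^2\le K(g-w^2)$ for all $\omega$, and $K$ is the smallest constant with this property.*

**Proof.** By symmetry, take $\varphi=\omega/2\in(0,\pi/2]$; both sides vanish at $\varphi=0$. Sums run over $1\le j\le s-1$. By (A1), the claim is that $(\sum w_j)^2\le K\sum w_j^2$.

For $\varphi<\pi/s$, the $w_j$ are a common positive multiple of the numbers $v_j=\csc^2(\varphi+\pi j/s)$. Put $c_j=\csc^2(\pi j/s)$. The classical sums

$$\sum c_j=\frac{s^2-1}3,\qquad \sum c_j^2=\frac{(s^2-1)(s^2+11)}{45}$$

give $(\sum c_j)^2=K\sum c_j^2$. Letting $\varphi\to0$ shows that no smaller constant works.

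For $s=2$ and $s=3$ we have $K=s-1$, and the claim is the Cauchy–Schwarz inequality. Let $s\ge4$.

*Case 1: $\varphi<\pi/s$.* Put $\tau=\sin^2\varphi$, so that $\tau c_j<1$. The addition formulas give

$$\frac{v_j+v_{s-j}}2=m_jc_j,\qquad m_j=\frac{1-2\tau+\tau c_j}{(1-\tau c_j)^2}.$$

Hence $\sum v_j=\sum m_jc_j$ and $\sum v_j^2\ge\sum m_j^2c_j^2$. Since $c_j\ge1$, the number $m_j$ is positive and is an increasing function of $c_j$.

Let $E$ denote the average over $j$ with weights proportional to $c_j$. Chebyshev's inequality for similarly ordered sequences gives

$$E[m^2c]\ge E[m^2]\,E[c]\ge(E[m])^2E[c].$$

Therefore

$$\frac{(\sum v_j)^2}{\sum v_j^2}\le\frac{(\sum m_jc_j)^2}{\sum m_j^2c_j^2}\le\frac{(\sum c_j)^2}{\sum c_j^2}=K .$$

*Case 2: $\varphi\ge\pi/s$.* Here $w\le(s\sin(\pi/s))^{-2}\le1/4$, while $g\ge(s^2+2)/(3s^2)>1/3$. Thus

$$g(1-w)^2-(g-w^2)=w\,[(1+g)w-2g]\le0 .$$

It remains to check that $1/g\le K$. This holds because $3s^2/(s^2+2)\le K$ is equivalent to $s^4-14s^2-5\ge0$, which is true for $s\ge4$. **QED**

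### B-II. Proof of Proposition 6

Call a triple of real numbers $(A,B,C)$ *admissible* if $A,B\ge0$ and $|C|\le r\sqrt{AB}$. Write $Y=A+2C+B$.

*Bounds.* An admissible triple satisfies $Y\ge(1-r^2)A$ and $Y\ge(1-r)(A+B)$. Recall that $0\le w\le1$ and $g\le1$. For $r<1$ it follows that

$$A+2wC+wB=wY+(1-w)A\le\frac Y{1-r^2},$$

$$A+2wC+gB\le\max(Y,\,A+B)\le\frac Y{1-r}.$$

For $\kappa<1$, consider

$$A+2wC+gB-\kappa Y=(1-\kappa)A+2(w-\kappa)C+(g-\kappa)B .$$

This is nonnegative for all admissible triples and all $\omega$ if and only if (10) holds. Thus $\kappa(r)$ is the infimum of

$$Q=\frac{A+2wC+gB}{Y}$$

over all $\omega$ and all admissible triples with $Y>0$. That infimum is nonnegative because $g\ge w^2$, and it is below one, as the case $A=C=0$ shows. It is nonincreasing in $r$. Integrating these inequalities in (3) and (4) places $(R_1,R_k)$ in the stated rectangle.

*Attainment.* Each admissible triple is realized by a pair of sinusoids of any chosen frequency. By the Cauchy–Schwarz inequality, the sum of two mutually uncorrelated pairs with coherence at most $r$ again has coherence at most $r$.

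A pair of sinusoids with $Y>0$ and $D_k(\omega)>0$ has $R_k=Q$. Such frequencies are dense, so $R_k$ comes arbitrarily close to $\kappa(r)$. For $r<1$, taking $A=B=1$, $C=-r$ and $\omega\to2\pi/s$ gives $Q\to1/(1-r)$. For $r=1$, all these examples remain admissible, so $R_k$ is unbounded. Scaled sums of two uncorrelated pairs give all intermediate values.

Now take any pair and add to it an uncorrelated pair of sinusoids of frequency $2\pi/s$. At that frequency $D_k=w=0$, so $R_k$ is unchanged. As the added pair is scaled up, $R_1$ tends to that pair's value of $A/Y$. This value ranges continuously from 0, at $A=0$, to $1/(1-r^2)$, at $(A,B,C)=(1,r^2,-r^2)$. It is unbounded if $r=1$. The attainable set is therefore dense in the rectangle.

*Endpoints.* For $r=0$, condition (10) gives $\kappa(0)=\min g=(s^2+2)/(3s^2)$. For $r=1$, it rearranges to

$$(1-\kappa)(g-w^2)\ge\kappa(1-w)^2 .$$

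By Lemma B, the largest such $\kappa$ is $1/(1+K)=(s^2+11)/(6s^2+6)$. **QED**
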